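# A DIRECT PROOF OF ASYMPTOTIC DOMINATION BY GREEN PRIORS

Claude

*Autonomous unpublished manuscript*

Komaki (2006) showed that multiplying the Jeffreys prior by a Green function of the model manifold asymptotically reduces the Kullback–Leibler risk of Bayesian prediction. We give a direct proof that uses no expansion of the predictive density or of its risk. One estimate for the effect of an additional observation covers both the regular points of the Green function and its pole. At the pole, the reduction is asymptotic to $(d-2)/(2N)$ in dimension $d\ge3$ and to $1/(N\log N)$ in dimension two.

**1. Introduction.** Let $x(1),x(2),\ldots$ be independent with density $p(x|\theta)$, where $\theta$ ranges over a $d$-dimensional manifold $M$. Given $x^{(N)}=(x(1),\ldots,x(N))$ and a possibly improper prior $f$, we predict $y=x(N+1)$ by the posterior mean $p_f(y|x^{(N)})$ of the model density. The Kullback–Leibler risk is
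$$R_N(f)=\mathrm E\log\frac{p(y|\theta)}{p_f(y|x^{(N)})},$$
where $\mathrm E$ is expectation under the true value $\theta$. Put
$$L_N(\bar\theta)=\prod_{n=1}^N\frac{p(x(n)|\bar\theta)}{p(x(n)|\theta)},\qquad m_N(f)=\int L_N(\bar\theta)f(\bar\theta)\,d\bar\theta .$$
Bayes' formula gives $p_f(y|x^{(N)})/p(y|\theta)=m_{N+1}(f)/m_N(f)$, and hence the familiar identity
$$R_N(f)=\mathrm E\log m_N(f)-\mathrm E\log m_{N+1}(f).\tag{1}$$

Shrinkage improves prediction in the normal model [3, 8]. Theorem 1 of Komaki [9] extends this, asymptotically, to every model whose Fisher metric has a Green function. Away from the pole, its proof rests on the second-order risk expansions of [6, 7]. At the pole it uses a different expansion, with details given in a technical report.

For smooth priors, Aslan [1] and Sweeting, Datta and Ghosh [11] start from (1) and expand about the maximum likelihood estimator. The obstacle on this route is that a remainder need not become smaller when it is differenced. Thus [11] assumes an expansion of $\mathrm E\log m_N$ through order $N^{-2}$ in order to treat a single future observation.

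We also start from (1), but we control the difference directly. The sample size enters $m_N$ through the scale $N^{-1/2}$ and through the law of the normalized log-likelihood noise. A rotation of weights shows that the change in the noise is negligible, so only the scale matters. Away from the pole, one Gaussian integration by parts then gives the answer. At the pole, the answer is the degree of homogeneity of the Green function. No maximum likelihood estimator, central limit theorem, Edgeworth expansion or $\alpha$-connection is needed.

Differentiation in the scale is modeled on the exact argument of George, Liang and Xu [3] for the normal model. Viewing an expectation as a function of the weights of a sum is an idea of Götze [5], which we combine with the leave-one-out step of Lindeberg's and Stein's methods. The use of tests to discard distant parameter values goes back to Schwartz [10].

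Section 2 contains the theorem and its proof. Section 3 treats vague priors other than the Jeffreys prior, and Section 4 gives examples.

**2. Green priors asymptotically dominating the Jeffreys prior.** Let $M$ be connected and smooth, with $d\ge2$ and a smooth Fisher metric $g$. Write $\Delta$ for the Laplacian and $\pi_{\rm J}=|g|^{1/2}$ for the Jeffreys prior. A Green function $G=G(\xi,\cdot)$ with pole $\xi$ is nonnegative and harmonic on $M\setminus\{\xi\}$. As the distance $r$ from $\xi$ tends to zero, $G$ is asymptotic to a positive multiple of $r^{2-d}$ if $d\ge3$, and to $(2\pi)^{-1}\log(1/r)$ if $d=2$. It is positive by the maximum principle. Put
$$\pi_{\rm G}=G\pi_{\rm J},\qquad \Gamma_N(f)=R_N(\pi_{\rm J})-R_N(f).$$
We say that $f$ *asymptotically dominates* $\pi_{\rm J}$ if $\liminf N^2\Gamma_N(f)$ is nonnegative for every $\theta$ and positive for some $\theta$.

Regularity conditions are left implicit in [9]. We assume the following at each $\theta$.

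* **(A1)** In a coordinate neighborhood of $\theta$, the densities have common support and $\log p$ is $C^5$ in the parameter. The suprema there of the absolute derivatives of orders one to five have finite moments of all orders. Also, $\int p\,dx$ can be differentiated twice, and $\int p\,\partial_i\partial_j\log p\,dx$ once, under the integral sign.
* **(A2)** For every neighborhood $V$ of $\theta$, some test $\phi$ based on finitely many observations satisfies $\mathrm E\phi<\inf_{\bar\theta\notin V}\mathrm E_{\bar\theta}\phi$.
* **(A3)** For each prior $f$ being compared, there is an $n$ such that $\log^+m_n(f)$ has finite moments of all orders.

Condition (A2) is the usual testing condition of the Bernstein–von Mises theorem [12, Theorem 10.1]. Condition (A3) is automatic for proper priors, since then $\mathrm E m_n\le1$. As $G$ is locally integrable, (A3) passes from $\pi_{\rm J}$ to $\pi_{\rm G}$ whenever $G$ is bounded off a compact set. This holds for the minimal Green function, which exists whenever any Green function does. It also holds for every Green function in the sense of [9] when $M$ is complete.

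THEOREM 1. *Suppose that $(M,g)$ has a Green function, and let $\xi\in M$ be arbitrary. Under* (A1)–(A3), *the prior $\pi_{\rm G}$ asymptotically dominates $\pi_{\rm J}$. More precisely,*
$$\Gamma_N(\pi_{\rm G})=\begin{cases}
\dfrac{|\nabla\log G(\theta)|_g^2}{2N^2}+O(N^{-5/2}),&\theta\ne\xi,\\[2mm]
\dfrac{d-2}{2N}\,\{1+o(1)\},&\theta=\xi,\ d\ge3,\\[2mm]
\dfrac1{N\log N}\,\{1+o(1)\},&\theta=\xi,\ d=2.
\end{cases}\tag{2}$$

At a critical point of $G$ the coefficient of $N^{-2}$ vanishes, here as in equation (4) of [9]. We make no claim about the sign of smaller terms there.

To set up the proof, fix $\theta$ and write $f=u\pi_{\rm J}$. We consider two cases:

* (i) $u$ is smooth and positive near $\theta$, and is normalized by $u(\theta)=1$;
* (ii) $u=G$ and $\theta=\xi$.

The letters $c,C$ denote positive constants that may change from line to line, and $N$ is large.

Use normal coordinates $t$ centered at $\theta$. Then $g_{ij}(0)=\delta_{ij}$ and $\partial_kg_{ij}(0)=0$, so $\gamma=\log\pi_{\rm J}$ and its gradient vanish at $0$. Define
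$$l(x,t)=\log\frac{p(x|t)}{p(x|0)},\qquad K(t)=-\mathrm E\,l(x,t),\qquad Y_n(t)=l(x(n),t)+K(t),$$
and put $\varepsilon_N=N^{-1/2}$ and $Z_N=\varepsilon_N\sum_{n\le N}Y_n$. Thus
$$\log L_N=\sqrt N Z_N-NK,\qquad K(t)=|t|^2/2+O(|t|^3).$$

Choose a small closed ball $U$ about $0$ on which $K\ge|t|^2/4$. Take a smooth cutoff with values in $[0,1]$, supported inside $U$ and equal to $1$ on a smaller ball $V$. Multiply $Y_n$, $\gamma$, $\log u$ and $K-|t|^2/2$ by this cutoff, and keep the same names for the resulting functions on $\mathbb R^d$. Now $K\ge|t|^2/4$ everywhere. Moreover, $u$ lies between constant multiples of $1$, of $1+|t|^{2-d}$ or of $1+\log^+(1/|t|)$, each of which is nonincreasing in $|t|$.

Let $\mathcal X$ be the Banach space of $C^4$ functions vanishing at $0$ and off $U$, with the $C^4$ norm. The $Y_n$ are independent, identically distributed, centered elements of $\mathcal X$. For every $q$,
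$$\mathrm E\Big\|\sum_n w_nY_n\Big\|^q\le C_q\qquad\text{if }\sum_nw_n^2\le1.\tag{3}$$
Indeed, for $q>d$, Sobolev's inequality gives $\|X\|^q\le C\sum_{|\alpha|\le5}\int_U|\partial^\alpha X|^q$. At each $t$, the Marcinkiewicz–Zygmund inequality gives $\mathrm E|\sum w_n\partial^\alpha Y_n(t)|^q\le C_q\mathrm E|\partial^\alpha Y_1(t)|^q$, which is bounded by (A1).

For $\eta,\sigma\in(0,1]$, $X\in\mathcal X$ and $v\in\mathbb R^d$, define
$$H(\eta,X,v)=\frac{X(\eta v)}{\eta}-\frac{K(\eta v)}{\eta^2}+\gamma(\eta v),\qquad
\Phi(\eta,\sigma,X)=\log\frac{\int e^Hu(\sigma v)\,dv}{\int e^H\,dv}.$$
At $\eta=0$ we use the limit $H=z\cdot v-|v|^2/2$, where $z=\nabla X(0)$. Let $Q_\sigma$ and $Q$ be the probability measures with densities proportional to $e^Hu(\sigma v)$ and $e^H$. For $\eta=\sigma=\varepsilon_N$ and $X=Z_N$, these are localized posteriors of $v=\sqrt N\,t$.

Call a function $F(\eta,X)$ on $[0,1]\times\mathcal X$ *tame* if $\partial_\eta F$ and its first three derivatives $DF,D^2F,D^3F$ in $X$ are bounded in norm by $C(1+\|X\|)^C$.

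The first two lemmas are routine bounds. The third contains the main idea.

LEMMA 1. *For every $k$, $Q_\sigma[|v|^k]\le C_k(1+\|X\|)^k$, uniformly in $\eta$ and $\sigma$. The functions $\Phi(\cdot,\sigma,\cdot)$ are tame, uniformly in $\sigma$. In case* (i), *the second $\eta$-derivative of $\Phi(\eta,\eta,X)$ is tame.*

PROOF. Put $W=1+\|X\|$. We have $|H|\le CW$ for $|v|\le1$, and $H\le CW|v|-|v|^2/4$ for $|v|\ge1$. Since $u$ is comparable to a nonincreasing radial function,
$$u(\sigma v)\le C\int_{|v'|\le1}u(\sigma v')\,dv'\qquad(|v|\ge1).$$
So for a large constant $C'$, the density of $Q_\sigma$ on $|v|\ge C'W$ is at most $Ce^{-|v|^2/8}$. This proves the moment bound, also for $Q$.

The formulas
$$\frac{X(\eta v)}\eta=\int_0^1v\cdot\nabla X(s\eta v)\,ds,\qquad
\frac{K(\eta v)}{\eta^2}=\int_0^1(1-s)\,v^{\top}\nabla^2K(s\eta v)v\,ds$$
show that the derivatives of $H$, of order at most three in $\eta$ and of any order in $X$, are bounded by $CW(1+|v|)^5$. The corresponding derivatives of $\Phi$ are polynomials in $Q_\sigma$- and $Q$-expectations of products of these, so they are polynomially bounded in $W$. For $\Phi(\eta,\eta,X)$ in case (i), absorb $\log u$ into $\gamma$ in the numerator and argue in the same way. □

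LEMMA 2. *With $a_N=\mathrm E\Phi(\varepsilon_N,\varepsilon_N,Z_N)$, we have $\Gamma_N(f)=a_{N+1}-a_N+O(N^{-3})$.*

PROOF. Put $\tilde m_N=\int_{\mathbb R^d}\exp(\sqrt NZ_N-NK+\gamma)\,u\,dt$. By (1) and the substitution $t=\varepsilon_Nv$, it suffices to prove
$$\mathrm E|\log m_N(f)-\log\tilde m_N|=O(N^{-3}),$$
since this includes the Jeffreys case $u\equiv1$.

Both $m_N(f)$ and $\tilde m_N$ have the form $I_N+T_N$, where $I_N$ is their common integral over $V$ and $T_N$ is the remaining integral. Let $W_N$ denote nonnegative random variables, varying from line to line, whose moments of each order are bounded in $N$. Integrating over $|t|\le\varepsilon_N$ gives $\log I_N\ge-C\log N-W_N$. We claim that, for both integrals,
$$\log T_N\le-cN+\sqrt N\,W_N.$$
For $\tilde m_N$ this follows from (3) and $K\ge|t|^2/4$.

For $m_N(f)$, take $n$ from (A3) and write $T_N=m_n(f)T'$. Here $T'$ is the integral over $M\setminus V$ of the likelihood ratio of the last $N-n$ observations, against the posterior given the first $n$. Average the test in (A2) over disjoint blocks of these last observations. Hoeffding's inequality gives a nonrandomized test $\phi$ with both error probabilities at most $e^{-2cN}$, uniformly off $V$. By Fubini's theorem, $\mathrm ET'\le1$ and $\mathrm E(1-\phi)T'\le e^{-2cN}$. Hence
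$$\mathrm E\sqrt{T'}\le(\mathrm E\phi\;\mathrm ET')^{1/2}+\{\mathrm E(1-\phi)T'\}^{1/2}\le2e^{-cN}.$$
Thus $\log T'\le-2cN+W_N$, and (A3) gives the claim.

It follows that $\log(T_N/I_N)\le-cN+\sqrt NW_N$, so
$$0\le\log(1+T_N/I_N)\le e^{-cN/2}+(1+\sqrt NW_N)\,1\{W_N>c\sqrt N/2\}.$$
The right side has mean $O(N^{-3})$ by Markov's inequality. □

LEMMA 3. *If $F$ is tame, then*
$$\mathrm EF(\varepsilon_{N+1},Z_{N+1})-\mathrm EF(\varepsilon_N,Z_N)=O(N^{-3/2}),$$
*with a constant depending on $F$ only through its tameness bound.*

PROOF. Since $\varepsilon_N-\varepsilon_{N+1}=O(N^{-3/2})$, we may hold the first argument fixed and omit it. Rotate $Z_N$ into $Z_{N+1}$ along the path
$$S=(\cos s)Z_N+(\sin s)Y_{N+1}=\sum_{n\le N+1}w_n(s)Y_n,\qquad0\le s\le\arctan\varepsilon_N .$$
On this path $\sum w_n^2=1$, $w_n^2\le1/N$ and $\sum|\dot w_n|\le2$.

Let $Y$ be an independent copy of $Y_1$, and put $J=\mathrm ED^2F(S)[Y,Y]$. The sum $S_n=S-w_nY_n$ is independent of the centered variable $Y_n$, so $\mathrm EDF(S_n)[Y_n]=0$. Taylor's formula at $S_n$ and (3) therefore give
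$$\mathrm EDF(S)[Y_n]=w_n\mathrm ED^2F(S_n)[Y,Y]+O(w_n^2)=w_nJ+O(w_n^2).$$
Because $\sum w_n\dot w_n=0$,
$$\frac d{ds}\mathrm EF(S)=J\sum_nw_n\dot w_n+O\Big(\sum_nw_n^2|\dot w_n|\Big)=O(N^{-1}).$$
The interval of integration has length at most $N^{-1/2}$. □

PROOF OF THEOREM 1. *The case $\theta\ne\xi$.* We show that, throughout case (i),
$$\Gamma_N(f)=\frac1{N^2}\Big\{\frac12|\nabla\log u|_g^2-\frac{\Delta u}u\Big\}(\theta)+O(N^{-5/2}).\tag{4}$$
For the harmonic function $G$, this is the first line of (2).

Subscripts $i,j,k$ on $u,X,K,l$ will denote derivatives at $0$, and repeated indices are summed. At $\eta=0$, the measure $Q$ is $\mathrm N(z,I)$, and
$$\partial_\eta H=\tfrac12X_{jk}v^jv^k-\tfrac16K_{ijk}v^iv^jv^k.$$
Gaussian integration by parts gives, at $\eta=0$,
$$\beta^i:=\partial_\eta Q[v^i]=\mathrm{Cov}_Q(v^i,\partial_\eta H)=X_{ij}z^j-\tfrac12K_{ijk}(z^jz^k+\delta^{jk}).$$
For $X=Z_N$ we have $\mathrm Ez=0$ and $\mathrm Ez^jz^k=\delta^{jk}$. Differentiating $g_{ij}=-\int p\,\partial_i\partial_j\log p\,dx$ shows that
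$$\mathrm E\beta^i=\mathrm E(l_{ij}l_j+l_{ijj})=-\partial_jg_{ij}(0)=0.\tag{5}$$

Taylor's formula with integral remainder and Lemma 1 give
$$\Phi(\eta,\eta,X)=\log Q[u(\eta v)]=\eta\,u_iz^i+\eta^2B(\eta,X),$$
where $B$ is tame and
$$B(0,X)=u_i\beta^i+\tfrac12u_{ij}(z^iz^j+\delta^{ij})-\tfrac12(u_iz^i)^2.$$
By (5), $\mathrm EB(0,Z_N)=b$, where $b=\Delta u(\theta)-\frac12|\nabla u(\theta)|_g^2$. Hence $a_N=b_N/N$, with
$$b_N=\mathrm EB(\varepsilon_N,Z_N)=b+O(N^{-1/2}).$$
Lemma 3 gives $b_{N+1}-b_N=O(N^{-3/2})$. Therefore
$$a_{N+1}-a_N=\frac{b_{N+1}-b_N}{N+1}-\frac{b_N}{N(N+1)}=-\frac b{N^2}+O(N^{-5/2}),$$
and Lemma 2 yields (4).

*The case $\theta=\xi$.* Put $\kappa(t)=-t\cdot\nabla\log u(t)$. As $t\to0$,
$$\kappa(t)\to d-2\quad(d\ge3),\qquad\kappa(t)\log(1/|t|)\to1\quad(d=2).\tag{6}$$
For $d\ge3$, the functions $\sigma^{d-2}u(\sigma v)$ converge to a positive multiple of $|v|^{2-d}$, uniformly on compact annuli, as $\sigma\to0$. They are harmonic there for the metrics $g_{ij}(\sigma v)$, which converge smoothly to $\delta_{ij}$. Interior Schauder estimates [4, Theorem 6.2] bound their second derivatives, so their gradients converge as well. This gives the first limit.

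For $d=2$, take isothermal coordinates $\zeta$ centered at $\xi$. The function $G+(2\pi)^{-1}\log|\zeta|$ is harmonic and $o(\log(1/|\zeta|))$, so its singularity is removable. Since $t\cdot\nabla\log|\zeta(t)|\to1$, we get $-t\cdot\nabla G\to(2\pi)^{-1}$, and the second limit follows. In both cases $\kappa$ is bounded on $\mathbb R^d\setminus\{0\}$.

Apply Lemma 3 to $\Phi(\cdot,\varepsilon_{N+1},\cdot)$. With Lemma 2, it gives
$$\Gamma_N(\pi_{\rm G})=\mathrm E\{\Phi(\varepsilon_N,\varepsilon_{N+1},Z_N)-\Phi(\varepsilon_N,\varepsilon_N,Z_N)\}+O(N^{-3/2}).$$
Only the scale of $u$ now varies, and $-\sigma\partial_\sigma\Phi=Q_\sigma[\kappa(\sigma v)]$. By the mean value theorem in $\log\sigma$, there is a $\sigma\in[\varepsilon_{N+1},\varepsilon_N]$ with
$$\Gamma_N(\pi_{\rm G})=\tfrac12\log(1+1/N)\;\mathrm E\kappa(\sigma v)+O(N^{-3/2}).\tag{7}$$
Here, given the data, $v$ has law $Q_\sigma$ with $(\eta,X)=(\varepsilon_N,Z_N)$. By Lemma 1 and (3), $\mathrm E|v|^2\le C$.

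If $d\ge3$, then $\sigma v\to0$ in probability, so $\mathrm E\kappa(\sigma v)\to d-2$. This proves the second line of (2).

If $d=2$, put $\lambda=\log(1/\sigma)\sim\frac12\log N$. For $|v|\le1$ we have $c\le u(\sigma v)/\lambda\le C\{1+\log(1/|v|)\}$. Consequently,
$$Q_\sigma(|v|\le\rho)\le Ce^{C\|Z_N\|}\rho\qquad(0<\rho\le1).$$
Thus $\log|v|$ is bounded in probability, and (6) gives $\lambda\kappa(\sigma v)\to1$ in probability. Also $\lambda|\kappa(\sigma v)|\le C(1+|v|)$: use (6) when $|v|\le\sigma^{-1/2}$, and $\lambda\le2\log|v|$ otherwise. By uniform integrability, $\lambda\,\mathrm E\kappa(\sigma v)\to1$, and (7) proves the third line of (2). □

**3. Other vague priors.** The conformal extension in Theorem 4 of [9] follows from the same two formulas, (4) and (7).

THEOREM 2. *Let $d\ge3$, and let $h=\nu\pi_{\rm J}$ be a smooth positive prior. Let $\tilde G$ be a Green function with pole $\xi$ for the metric $\tilde g=\nu^{2/(d-2)}g$. Assume* (A1) *and* (A2), *and assume* (A3) *for $\pi_{\rm J}$, $h$ and $\tilde Gh$. Then $R_N(h)-R_N(\tilde Gh)$ is given by the first two lines of* (2), *with $\tilde G$ in place of $G$.*

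PROOF. For $\theta\ne\xi$, subtract (4) with $u=\nu$ from (4) with $u=\nu\tilde G$. The coefficient of $N^{-2}$ is
$$\tfrac12|\nabla\log\tilde G|_g^2-\frac{\mathrm{div}_g(\nu\nabla\tilde G)}{\nu\tilde G}.$$
The last term vanishes because $\tilde G$ is $\tilde g$-harmonic.

For $\theta=\xi$, the rescaling argument for (6) applies to $\tilde G$, and the factor $\nu$ changes $\kappa$ by $O(|t|)$. Hence (7) gives $\Gamma_N(\tilde Gh)\sim(d-2)/(2N)$, while $\Gamma_N(h)=O(N^{-2})$ by (4). □

**4. Examples.** On a Euclidean sample space, (A2) holds whenever weak convergence of the model distributions forces convergence of the parameters. This is the soundness condition of Clarke and Barron [2]. Under it, the distribution functions with parameters outside $V$ stay at a positive uniform distance from the true one, so the Kolmogorov test applies. The models below satisfy this condition and (A1). Their Fisher manifolds are complete, so we need only check (A3) for $\pi_{\rm J}$.

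EXAMPLE 1 (*Normal means*). For $\mathrm N_d(\mu,I)$ with $d\ge3$, we have $\log m_1(\pi_{\rm J})=|x(1)-\mu|^2/2+\text{const}$, which gives (A3). The Green prior is Stein's prior $|\mu-\xi|^{2-d}$. For $\mu\ne\xi$, Theorem 1 gives a reduction asymptotic to $(d-2)^2/(2N^2|\mu-\xi|^2)$. At $\mu=\xi$, homogeneity shows that $m_N(\pi_{\rm G})/m_N(\pi_{\rm J})$ is $N^{(d-2)/2}$ times a variable whose law does not depend on $N$. The reduction there is therefore exactly $\frac{d-2}2\log(1+1/N)$, in agreement with (7).

EXAMPLE 2 (*Normal location-scale and Wishart models*). The manifold of $\mathrm N(\mu,\tau^2)$ is a hyperbolic plane. That of the Wishart model $W_2(m,\Sigma)$, $m\ge2$, is the product of a line and a hyperbolic plane. Both carry Green functions [9]. Up to additive constants, we have, respectively,
$$\log m_2(\pi_{\rm J})=\sum_{n=1}^2\frac{(x(n)-\mu)^2}{2\tau^2}-2\log|x(1)-x(2)|$$
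and
$$\log m_1(\pi_{\rm J})=\frac12\operatorname{tr}\{\Sigma^{-1}x(1)\}-\frac m2\log\det x(1).$$
Both expressions have moments of all orders, so Theorem 1 applies. The reduction at the pole is asymptotic to $1/(N\log N)$ in the first model and to $1/(2N)$ in the second.
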